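# Hypothesis spaces for which the moving least-square method is consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the moving least-square (MLS) method for regression when the hypothesis space is an arbitrary set of continuous functions on a compact subset of $\mathbb R^n$. Outputs are bounded, regression values lie in the closure of the values of the hypotheses, and the input distribution is unrestricted. Consistency is required of all approximate local minimizers. For compactly supported weights with a common shrinking scale, the method is consistent for all such distributions if and only if, at every accuracy, the domain is a countable union of sets of finite star number. For nearest neighbour weights, it is consistent if and only if the domain is separable in a pseudometric induced by the hypotheses. For bounded spaces containing the constants, we also characterize polynomial learning rates for Lipschitz regression functions. Finite VC dimension is not sufficient: in dimension at least four, MLS with one logistic neuron and the Epanechnikov weight can be inconsistent whichever sufficiently accurate minimizer is used.

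*Keywords:* Learning theory; Moving least-square method; Local learning; Universal consistency; Star number

## 1. Introduction

The moving least-square (MLS) method predicts at a point by fitting a function to the nearby data and evaluating it there. In machine learning this procedure is called local learning [2], and the fitted model is often nonlinear. Wang, Xiang and Zhou [15] identified two features that separate it from empirical risk minimization: the local fits have no a priori bound, and a different fit is used at every point. They handled both for finite dimensional linear spaces, using a norming condition and a lower bound on the measure of balls.

For empirical risk minimization, the usable hypothesis spaces are described by the VC dimension and its scale-sensitive versions [1]. In this paper we find the corresponding description for MLS.

Let $X\subset\mathbb R^n$ be compact. Let $\rho$ be a Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. The sample $z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$, and the query point $x$ is drawn from $\rho_X$ independently of $z$. Probabilities and expectations refer to $(z,x)$. The hypothesis space $\mathcal H$ is **any nonempty subset** of $C(X)$.

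**Definition 1.** Fix a Borel function $\Phi$ on $\mathbb R^n\times\mathbb R^n$ such that, for some $0<c_0\le1\le R$,
$$c_0\mathbf 1_{\{|u-t|\le1\}}\le\Phi(u,t)\le\mathbf 1_{\{|u-t|\le R\}}.$$
The *scaled weights* with parameter $\sigma>0$ are
$$w_i=\Phi(x/\sigma,x_i/\sigma)\Big/\sum_{l=1}^m\Phi(x/\sigma,x_l/\sigma),$$
with $0/0=0$. The *nearest neighbour weights* with parameter $k$ equal $1/k$ at the $k$ sample points nearest to $x$, ties being broken by index, and vanish elsewhere.

A minimizer over a nonlinear space need not exist, so we allow a tolerance $\eta>0$. Put
$$\mathcal E_{z,x}(h)=\sum_{i=1}^m w_i(h(x_i)-y_i)^2,\qquad \mathcal A=\Big\{h\in\mathcal H:\mathcal E_{z,x}(h)<\inf_{\mathcal H}\mathcal E_{z,x}+\eta\Big\}.$$
An MLS estimator chooses some $h\in\mathcal A$ and returns $f_z(x)=h(x)$. We measure the error by
$$\Delta=\sup_{h\in\mathcal A}|h(x)-f_\rho(x)|.$$
Such suprema are measurable because $C(X)$ is separable and the constraints are open.

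We call $\rho$ *admissible* if $|y|\le M$ almost surely for some $M$, and $f_\rho(u)$ lies in the closure of $\{h(u):h\in\mathcal H\}$ for $\rho_X$-almost every $u$. The second requirement is necessary for any MLS estimator to converge. It is automatic if $\mathcal H$ contains the constants. If $\Delta\to0$ in probability, then every measurable MLS estimator, truncated to $[-M,M]$, converges to $f_\rho$ in expected $L^2_{\rho_X}$ error.

Our results involve two conditions on $\mathcal H$.

**Definition 2.** Let $0<\gamma\le1$. Points $u_1,\dots,u_L$ form a *$\gamma$-star* if there are $c\in[-1/\gamma,1/\gamma]$ and $h_1,\dots,h_L\in\mathcal H$ with
$$|h_i(u_i)-c|>\gamma,\qquad\sum_{l\ne i}(h_i(u_l)-c)^2<\gamma^2\qquad(1\le i\le L).$$
The *star number* $s(F,\gamma)$ is the supremum of the sizes of the $\gamma$-stars in $F\subset X$. We say that $\mathcal H$ satisfies the *star condition* if, for every $\gamma$, the space $X$ is a countable union of sets $F$ with $s(F,\gamma)<\infty$.

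**Definition 3.** Let $\chi(a,b)=|a-b|/\sqrt{(1+a^2)(1+b^2)}$ be the chordal metric. We say that $\mathcal H$ satisfies the *separability condition* if $X$ is separable in the pseudometric
$$d_{\mathcal H}(u,v)=\sup_{h\in\mathcal H}\chi(h(u),h(v)).$$

**Theorem 1.** *Use scaled weights with $\sigma=\sigma_m\to0$ and tolerances $\eta=\eta_m>0$.*

*(a) If $\mathcal H$ satisfies the star condition, $m\sigma_m^n\to\infty$ and $\eta_m\to0$, then $\Delta\to0$ in probability for every admissible $\rho$.*

*(b) If the star condition fails, then for any such sequences $\sigma_m,\eta_m$ there are $\gamma_0>0$ and an admissible $\rho$, with $y=f(x)$ for a continuous $f$, such that $\limsup_m\mathbb P\{\Delta>\gamma_0\}=1$.*

**Theorem 2.** *Use nearest neighbour weights with $k=k_m$, $k_m/m\to0$, and tolerances $\eta_m>0$.*

*(a) If $\mathcal H$ satisfies the separability condition, $k_m\to\infty$ and $\eta_m\to0$, then $\Delta\to0$ in probability for every admissible $\rho$.*

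*(b) If the separability condition fails, the conclusion of Theorem 1(b) holds for any such sequences $k_m,\eta_m$.*

The separability condition implies the star condition and is in general strictly stronger. For norm balls the two agree, and the tolerance can be removed.

**Corollary 1.** *Let $\mathcal H$ be bounded, convex and symmetric. Then the two conditions are equivalent. If they fail, then for scaled weights with any $\sigma_m\to0$ there are $\gamma_0>0$ and a distribution with $y\equiv0$ having the following property. Along a subsequence of sample sizes, with probability tending to one, some exact minimizer $h$ of $\mathcal E_{z,x}$ has $h(x)\ge\gamma_0$.*

The star numbers of the whole domain decide whether there are distribution-free rates.

**Theorem 3.** *Suppose that $\mathcal H$ consists of functions with values in $[-M,M]$ and contains all constants in that interval. Use scaled weights with $\sigma_m=m^{-\alpha}$ and $\eta_m=m^{-\beta}$, where $0<\alpha<1/n$ and $\beta>0$. Let $e_m$ be the supremum of $\mathbb E\Delta^2$ over all $\rho$ with $|y|\le M$ and $1$-Lipschitz $f_\rho$. Then:*

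*(a) $e_m\to0$ if and only if $s(X,\gamma)<\infty$ for every $\gamma$;*

*(b) $e_m=O(m^{-\theta})$ for some $\theta>0$ if and only if $s(X,\gamma)=O(\gamma^{-p})$ for some $p>0$.*

These negative statements concern the worst choice of minimizer. For one standard model, no choice helps.

**Theorem 4.** *Let $X$ be the unit ball of $\mathbb R^n$, $n\ge4$. Let $\Phi(u,t)=(1-|u-t|^2/16)_+$ and*
$$\mathcal H=\{u\mapsto(1+e^{-a\cdot u-b})^{-1}:a\in\mathbb R^n,\ b\in\mathbb R\}.$$
*There is $\kappa=\kappa(n)>0$ with the following property. For every sequence $\sigma_m\to0$ there are tolerances $\eta_m>0$ and an admissible $\rho$, with $y=f_\rho(x)\in\{0,1\}$, such that for infinitely many $m$,*
$$\mathbb P\{|h(x)-f_\rho(x)|>\kappa\ \text{ for every }h\in\mathcal A\}\ge\tfrac12 .$$

Earlier work gives sufficient conditions for particular models. These include local averages [6,12], local polynomials with restricted coefficients [9], and localized regularized kernel methods [7]. Polynomial MLS under regular random sampling is studied in [13]. Vapnik and Bottou [14] treat VC classes, but they bound an average of the error over the window, which does not control the value at its centre. We know of no earlier necessary and sufficient condition on $\mathcal H$.

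The star number was introduced for active classification by Hanneke and Yang [8]. Definition 2 adapts the real-valued version of Foster, Rakhlin, Simchi-Levi and Xu [5] by taking constant centres. The principle that star numbers control regions of disagreement, used in Proposition 2, comes from those papers. Lemma 4 adapts a counting argument of [1]. The passage to countable unions resembles Preiss's description of the metrics that differentiate all measures [10]. For bounded $\mathcal H$, Definition 3 is familiar from the theory of Asplund sets [4].

## 2. Local error decomposition

In Sections 2–4, $\rho$ is admissible and $\sigma,\eta\le1$. The letter $C$ denotes constants depending only on $X,n,c_0,R,M$. Write $\|g\|_w^2=\sum_iw_ig(x_i)^2$.

For scaled weights, partition $\mathbb R^n$ into congruent cubes of diameter $\sigma$. Let $Q$ be the cube containing $x$, and let $Q^*$ be the union of the cubes within distance $R\sigma$ of $Q$. Let $K$ and $N$ be the numbers of sample points in $Q$ and $Q^*$. Put $\Omega=\{K\ge1\}$ and $\lambda=(m\sigma^n)^{-1}$.

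For nearest neighbour weights, let $N=k$, $\lambda=1/k$, and let $\Omega$ be the sure event. In both cases at most $N$ weights are nonzero.

**Lemma 1.** *For both kinds of weights and every Borel $g\ge0$,*
$$\mathbb P(\Omega^c)\le C\lambda,\qquad \mathbb E\Big[\mathbf 1_\Omega\sum_iw_ig(x_i)\Big]\le C\int g\,d\rho_X,\qquad \mathbb E\big[\mathbf 1_\Omega\log(N+2)\max_iw_i^{1/2}\big]\le C\lambda^{1/4}.$$
*For scaled weights we also have $\mathbb E[N/(K+1)]\le C$.*

**Proof.** For nearest neighbour weights, the second inequality is Stone's lemma ([12], [3, Lemma 5.3]), and the others are immediate.

For scaled weights put $x_0=x$. Then $K+1$ counts the points among $x_0,\dots,x_m$ in the cube of $x_0$. At most $C\sigma^{-n}$ cubes meet $X$, and the enlarged cubes have bounded overlap. Averaging over which of the $m+1$ exchangeable points is the query gives
$$\mathbb E\frac1{K+1}\le C\lambda,\qquad\mathbb E\Big[\frac1{K+1}\sum_{i\ge1,\ x_i\in Q^*}g(x_i)\Big]\le C\int g\,d\rho_X .$$
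On $\Omega$ we have $w_i\le2/(c_0(K+1))$. This proves everything except the third inequality. Its integrand is at most $C\big(\frac{N+1}{K+1}\big)^{1/4}(K+1)^{-1/4}$, so it follows from Hölder's inequality. ∎

Define the *local approximation error* and the *noise term* by
$$\mathcal D=\inf_{h\in\mathcal H}\|h-f_\rho\|_w^2,\qquad Z=\sup_{h\in\mathcal H,\ \|h\|_w<B}\Big|\sum_iw_i\xi_ih(x_i)\Big|.$$
Here $\xi_i=y_i-f_\rho(x_i)$, $B=3M+2$, and an empty supremum is $0$.

**Lemma 2.** *Let $\sigma_m$ or $k_m$ be as in Theorem 1(a) or 2(a). Then $\|g-g(x)\|_w\to0$ in probability for every bounded Borel $g$, and $\mathcal D\to0$ in probability.*

**Proof.** The weights are supported within a distance $r$ of $x$, where $r\to0$ in probability. For nearest neighbours this follows from $k/m\to0$, since $x$ almost surely lies in the support of $\rho_X$. The first claim therefore holds for continuous $g$. It extends to bounded Borel $g$ by density in $L^2_{\rho_X}$ and Lemma 1.

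Next,
$$\mathcal D^{1/2}\le\|f_\rho-f_\rho(x)\|_w+\inf_{h\in\mathcal H}\ \sup_{u\in X,\,|u-x|\le r}|h(u)-f_\rho(x)|.$$
By admissibility and the continuity of each $h$, the last term decreases to $0$ with $r$ for almost every $x$. ∎

**Lemma 3.** *If $\mathcal D<1$, then $\sup_{h\in\mathcal A}\|h-f_\rho\|_w^2\le\mathcal D+4Z+\eta$.*

**Proof.** Take $h_0\in\mathcal H$ with $\|h_0-f_\rho\|_w<1$, and let $h\in\mathcal A$. From $\mathcal E_{z,x}(h)<\mathcal E_{z,x}(h_0)+\eta$ we get $\mathcal E_{z,x}(h)^{1/2}<2M+2$. Hence $\|h\|_w<B$, and also $\|h_0\|_w<B$. Expanding the squares in the same inequality gives
$$\|h-f_\rho\|_w^2<\|h_0-f_\rho\|_w^2+2\sum_iw_i\xi_i(h-h_0)(x_i)+\eta .$$
The middle term is at most $4Z$. Take the infimum over $h_0$. ∎

## 3. Bounding the noise by star numbers

Stars are defined using only constant centres. Nevertheless they bound the capacity of all the relevant hypotheses, even when $\mathcal H$ is unbounded.

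**Lemma 4.** *Let $s=s(F,\tau)<\infty$ and $u_1,\dots,u_N\in F$. Let $w_i\ge0$ with $\sum w_i\le1$. Suppose that every $h$ in a nonempty set $V\subset\mathcal H$ satisfies $\sum w_ih(u_i)^2\le B^2$. Then there is $V_0\subset V$ with*
$$\log(2|V_0|)\le C(s+1)^3\tau^{-8}\log^2(N+2)$$
*such that every $h\in V$ has some $h'\in V_0$ with $\sum w_i|h(u_i)-h'(u_i)|\le(3+4B^2)\tau$.*

**Proof.** We may assume $N\ge1$. Divide $[-1/\tau,1/\tau]$ into $q=\lceil2\sqrt{s+1}/\tau^2\rceil$ intervals of length at most $\tau/\sqrt{s+1}$. An *edge* is a pair of these intervals at distance greater than $\tau$.

Call $h,h'$ *separated* if at some $u_i$ both values lie in $[-1/\tau,1/\tau]$ and differ by more than $3\tau$. The two values then lie in the two intervals of an edge.

A *pattern* is a set of indices, possibly empty, with an edge attached to each. A family $W\subset\mathcal H$ *realizes* the pattern if, for every choice of one interval from each edge, some $h\in W$ takes its values in the chosen intervals.

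Suppose that an edge $\{I,J\}$ occurs $s+1$ times in a realized pattern. Fix $c\in I$. For each of these indices, choose a function with value in $J$ there and values in $I$ at the other $s$ indices. This gives a $\tau$-star of size $s+1$, which is impossible. So realized patterns have at most $sq^2$ indices. With $T=3Nq^2$, there are at most $T^{sq^2}$ of them.

We claim that a pairwise separated family of at least $T^r$ functions realizes at least $2^r$ patterns. For $r=0$ take the empty pattern. For $r\ge1$, form at least $T^r/3$ disjoint pairs. At least $T^{r-1}$ of them are separated at the same index $i$ by the same edge $\{I,J\}$. By induction, the two subfamilies with value in $I$, respectively $J$, at $u_i$ each realize at least $2^{r-1}$ patterns. None of these patterns involves $i$. A pattern realized by both subfamilies gives a further realized pattern when $(i,\{I,J\})$ is added. This proves the claim.

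Thus a maximal pairwise separated family $V_0\subset V$ satisfies $\log|V_0|\le(1+sq^2\log_2T)\log T$, which gives the stated bound. Each $h\in V$ fails to be separated from some $h'\in V_0$. At every $u_i$, either $|h-h'|\le3\tau$ or $\max(|h|,|h'|)>1/\tau$. In the second case $|h-h'|\le2\tau(h^2+h'^2)$. Summing with the weights completes the proof. ∎

**Proposition 1.** *If $F\subset X$ is closed and $s(F,\tau)<\infty$, then*
$$\mathbb E[\mathbf 1_\Omega Z]\le C\Big\{\tau+\rho_X(X\setminus F)^{1/2}+(1+s(F,\tau))^2\tau^{-4}\lambda^{1/4}\Big\}.\tag{3.1}$$
*If the star condition holds and the parameters are as in Theorem 1(a) or 2(a), then*
$$\sup_{h\in\mathcal A}\|h-f_\rho(x)\|_w\to0\quad\text{in probability.}\tag{3.2}$$

**Proof.** Condition on $x,x_1,\dots,x_m$. The $\xi_i$ are then independent, centred and bounded by $2M$. By the Cauchy–Schwarz inequality, the points outside $F$ contribute at most $2MB(\sum_{x_i\notin F}w_i)^{1/2}$ to $Z$.

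Apply Lemma 4 to the points in $F$ with nonzero weight. Replacing $h$ by $h'\in V_0$ costs at most $C\tau$. For fixed $h'$, the sum $\sum_{x_i\in F}w_i\xi_ih'(x_i)$ is sub-Gaussian with variance parameter at most $4M^2B^2\max_iw_i$. Its largest absolute value over $V_0$ therefore has mean at most $C(\log(2|V_0|)\max_iw_i)^{1/2}$. Taking expectations and using Lemma 1 gives (3.1).

The inequalities defining a star are strict, so $s(\overline F,\tau)=s(F,\tau)$. Subsets of stars are stars, so $s(\cdot,\tau)$ is subadditive. Under the star condition there are consequently closed sets of finite star number and measure arbitrarily close to one. In (3.1), let $m\to\infty$, then enlarge $F$, and then let $\tau\to0$. This shows that $Z\to0$ in probability. Lemmas 2 and 3 now give (3.2). ∎

## 4. Bounding the error at the query point

By (3.2), every local fit is accurate on average over its window. We must pass from this average to the value at $x$, although the fit depends on $x$.

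**Lemma 5.** *Suppose that the off-diagonal row sums of a nonnegative $L\times L$ matrix are at most $\Lambda$, and let $t>0$. Then some principal submatrix of size at least $L/(4(1+\Lambda/t))$ has all off-diagonal row sums less than $t$.*

**Proof.** Keep each index independently with probability $p=1/(2(1+\Lambda/t))$. Given that $i$ is kept, its row sum over the other kept indices has mean less than $t/2$. So it is less than $t$ with probability at least $1/2$. Delete the kept indices for which this fails. On average at least $pL/2$ indices remain. ∎

For scaled weights, let $c_Q$ be the $\rho_X$-mean of $f_\rho$ over the cube $Q$. Define
$$\Theta=\sup_{h\in\mathcal A}\frac1{K+1}\sum_{i\ge1,\ x_i\in Q}(h(x_i)-c_Q)^2 .$$
Since $w_i\ge c_0/N$ for $x_i\in Q$,
$$\Theta\le\mathbf 1_\Omega\,\frac{N}{c_0(K+1)}\,\sup_{h\in\mathcal A}\|h-c_Q\|_w^2.\tag{4.1}$$

**Proposition 2.** *For closed $F\subset X$, $0<\gamma\le\min(1,1/M)$ and $\delta>0$,*
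$$\mathbb P\Big\{\sup_{h\in\mathcal A}|h(x)-c_Q|>\gamma\Big\}\le\rho_X(X\setminus F)+\mathbb P\{\Theta\ge\delta\}+Cs(F,\gamma)(\lambda+\delta\gamma^{-2}).$$

**Proof.** Put $x_0=x$, and let $n_P$ count the points among $x_0,\dots,x_m$ in a cube $P$. Call an index $i$ with $x_i\in P\cap F$ *exposed* if some $h_i\in\mathcal H$ satisfies
$$|h_i(x_i)-c_P|>\gamma,\qquad\sum_{l\ne i,\ x_l\in P}(h_i(x_l)-c_P)^2<\delta n_P .$$
Apply Lemma 5, with $t=\gamma^2$, to the matrix $\big((h_i(x_l)-c_P)^2\big)$ of the exposed indices in $P$. The resulting submatrix gives a $\gamma$-star in $F$. Hence $P$ contains at most $4s(F,\gamma)(1+\delta n_P\gamma^{-2})$ exposed indices.

Sum over the cubes meeting $X$ and use exchangeability. The index $0$ is exposed with probability at most $Cs(F,\gamma)(\lambda+\delta\gamma^{-2})$. If the event in the proposition occurs, $x\in F$ and $\Theta<\delta$, then $0$ is exposed. ∎

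**Proof of Theorem 1(a).** Averaging over cubes is a contraction in $L^2_{\rho_X}$, and it converges to the identity on continuous functions. So $c_Q-f_\rho(x)\to0$ in probability. By (3.2), (4.1) and Lemma 1, $\Theta\to0$ in probability. Proposition 2 gives, for closed $F$ with $s(F,\gamma)<\infty$,
$$\limsup_m\mathbb P\{\Delta>2\gamma\}\le\rho_X(X\setminus F)+Cs(F,\gamma)\delta\gamma^{-2}.$$
Let $\delta\to0$, and then let the measure of $F$ tend to one. ∎

**Proof of Theorem 2(a).** We use the following property of $\chi$: if $|a|\le T$ and $|a-b|\ge t>0$, then $\chi(a,b)$ is bounded below by a positive number depending only on $T$ and $t$.

In a $\gamma$-star with at least five points, some $l\ne1$ has $|h_1(u_l)-c|<\gamma/2$. Then $|h_1(u_l)|\le2/\gamma$ and $|h_1(u_1)-h_1(u_l)|>\gamma/2$. So sets of sufficiently small $d_{\mathcal H}$-diameter have star number at most four. Thus the separability condition implies the star condition, and (3.2) holds.

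Fix $\delta>0$. Taking Euclidean closures does not change $d_{\mathcal H}$-diameters, so $X$ has a countable Borel partition into sets of $d_{\mathcal H}$-diameter at most $\delta$. Apply Lemma 2 to their indicators. With probability tending to one, at least half of the weight lies in the same set as $x$.

On this event, every $h$ has a neighbour $x_i$ in that set with $|h(x_i)-f_\rho(x)|\le\sqrt2\,\|h-f_\rho(x)\|_w$. Hence
$$\chi(h(x),f_\rho(x))\le\delta+\sqrt2\,\|h-f_\rho(x)\|_w .$$
Since $\delta$ is arbitrary and $|f_\rho|\le M$, (3.2) gives $\Delta\to0$ in probability. ∎

**Proof of Theorem 3.** Let $m$ be so large that $R\sigma<1$. The constant $f_\rho(x)$ belongs to $\mathcal H$, so $\mathcal D\le R^2\sigma^2$. Also $|f_\rho(x)-c_Q|\le\sigma$ and $\|f_\rho-c_Q\|_w\le(R+1)\sigma$. Assume that all star numbers of $X$ are finite, and put
$$\omega=\sigma^2+\eta+\tau+(1+s(X,\tau))^2\tau^{-4}\lambda^{1/4}.$$
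Lemmas 1 and 3, (3.1), (4.1) and the Cauchy–Schwarz inequality give $\mathbb E\Theta^{1/2}\le C\omega^{1/2}$. Apply Proposition 2 with $F=X$ and $\delta=\omega^{1/3}$. Since $\Delta\le2M$, we obtain
$$e_m\le C\big\{\gamma^2+(1+s(X,\gamma))\gamma^{-2}\omega^{1/3}\big\}.$$
Here $\lambda$ and $\sigma^2$ have been absorbed into $\omega^{1/3}$ when $\omega\le1$, and the bound is trivial otherwise.

Letting $m\to\infty$, $\tau\to0$ and $\gamma\to0$ in this order gives $e_m\to0$. If the star numbers grow polynomially, take $\tau=m^{-\theta_1}$ with $\theta_1$ small, and then $\gamma=m^{-\theta_2}$ with $\theta_2$ small. This gives a polynomial rate.

Conversely, suppose that $s(X,\gamma)\ge40m/\eta_m$. Put $\varepsilon=\gamma\sqrt{\eta_m}/2$. Lemma 5 gives a $\gamma$-star of $2m$ points with $|h_i(u_l)-c|<\varepsilon$ for $l\ne i$. Let $c'$ be the point of $[-M,M]$ nearest to $c$. Then $|c'-c|<\varepsilon$, $|h_i(u_l)-c'|<\varepsilon$ for $l\ne i$, and $|h_i(u_i)-c'|>\gamma/2$.

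Let $\rho_X$ be uniform on this star and let $y\equiv c'$. With probability at least $1/2$, the query $x=u_i$ is not a sample point, and then $h_i\in\mathcal A$. Hence $e_m\ge\gamma^2/8$. We have shown that
$$e_m<\gamma^2/8\quad\Longrightarrow\quad s(X,\gamma)<40m^{1+\beta},$$
which proves both converse statements. ∎

## 5. Constructing distributions that cannot be learned

The failure of either condition produces bad hypotheses at arbitrarily small scales. They may be centred at different constants, and all of them must be fitted to one regression function. The next lemma makes this possible.

**Lemma 6.** *(i) Suppose that $X$ cannot be covered by countably many members of a family $\mathcal I$ of sets. Then there is a nonempty compact $F\subset X$, no nonempty relatively open subset of which belongs to $\mathcal I$.*

*(ii) If a compact set $\Gamma\subset F\times\mathbb R$ projects onto $F$, then $c(u)=\max\{t:(u,t)\in\Gamma\}$ is continuous at every point of a dense set $G\subset F$.*

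**Proof.** Let $U$ be the union of all relatively open subsets of $X$ that have a countable cover by members of $\mathcal I$. By the Lindelöf property, $U$ has such a cover, so $F=X\setminus U$ is nonempty. If $V$ is open and $V\cap F\in\mathcal I$, then $V$ has a countable cover, and hence $V\cap F=\emptyset$. This proves (i). In (ii), $c$ is upper semicontinuous, so its continuity points are dense by Baire's theorem. ∎

Both constructions below have the same form. A *block* is the intersection of $F$ with a closed ball of positive radius centred in $G$. Stage $0$ consists of one block. At stage $j$ we choose $m_j>m_{j-1}$, where $m_0=1$, and $\varepsilon_j>0$ with
$$\varepsilon_j\le\gamma/(8m_j),\qquad4\varepsilon_j^2<\eta_{m_j}.\tag{5.1}$$
Inside each block of stage $j-1$, with centre $p$, we then choose $L_j$ disjoint blocks of diameter at most $1/j$ on which $|c-c(p)|<\varepsilon_j$. These are its *children*.

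Let $\rho_X$ be the probability measure on the limiting compact set that gives equal mass to the blocks of each stage. The function $c$ is continuous on this set. We extend it to $f\in C(X)$ and put $y=f(x)$.

**Proof of Theorem 1(b).** Choose $\gamma$ for which the star condition fails, and apply Lemma 6(i) to the sets of finite star number. Let $\Gamma$ consist of the pairs $(p,t)\in F\times[-1/\gamma,1/\gamma]$ with the following property. For every $L$ and $\varepsilon>0$, there are $u_1,\dots,u_L\in F$ within distance $\varepsilon$ of $p$, and $h_i\in\mathcal H$, such that
$$|h_i(u_l)-t|<\varepsilon\quad(l\ne i),\qquad|h_i(u_i)-t|>\gamma-\varepsilon .$$
The set $\Gamma$ is closed. Every neighbourhood of $p\in F$ contains arbitrarily large stars in $F$, and by Lemma 5 their off-diagonal errors can be made arbitrarily small. A limit point $t$ of their centres satisfies $(p,t)\in\Gamma$. So Lemma 6(ii) applies.

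At stage $j$, choose $m_j$ so that $R\sigma_{m_j}$ is less than the distance between any two blocks of stage $j-1$. Put $L_j=j(m_j+1)^2$. In a block with centre $p$, use $(p,c(p))\in\Gamma$ inside a neighbourhood of $p$ on which $|c-c(p)|<\varepsilon_j$. Because the inequalities are strict, we can move the $u_i$ into $G$ and surround them by small blocks $P_i$ such that
$$|h_i-c(p)|<\varepsilon_j\ \text{ on }P_l\quad(l\ne i),\qquad|h_i-c(p)|>\gamma-\varepsilon_j\ \text{ on }P_i.\tag{5.2}$$
These blocks are disjoint. At each point of the support and for each $j$, some hypothesis is within $2\varepsilon_j$ of $f$. Thus $\rho$ is admissible.

Let $m=m_j$. With probability at least $1-1/j$, the points $x,x_1,\dots,x_m$ lie in distinct blocks of stage $j$. If $x\in P_i$, all sample points of nonzero weight then lie in other children of the same parent. Therefore $\mathcal E_{z,x}(h_i)\le4\varepsilon_j^2<\eta_m$, so $h_i\in\mathcal A$. But $|h_i(x)-f(x)|>\gamma/2$. ∎

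**Proof of Theorem 2(b).** Choose $\gamma\in(0,1)$ such that $X$ has no countable cover by sets of $d_{\mathcal H}$-diameter at most $\gamma$, and apply Lemma 6(i). Let $\Gamma$ consist of the pairs $(p,t)\in F\times[-2/\gamma,2/\gamma]$ with the following property. For every $\varepsilon>0$ there are $u,v\in F$ within distance $\varepsilon$ of $p$, and $h\in\mathcal H$, such that
$$|h(v)-t|<\varepsilon,\qquad|h(u)-t|>\gamma-\varepsilon .$$
This set is closed. It projects onto $F$, because $\chi(a,b)>\gamma$ implies $|a-b|>\gamma$ and $\min(|a|,|b|)\le2/\gamma$.

Let $\pi$ be the mass of a block of stage $j-1$. Since $k_m/m\to0$, we can choose $m_j$ so that a binomial variable with parameters $m_j$ and $\pi/j$ is at least $k_{m_j}$ with probability at least $1-1/j$. Put $L_j=jm_j$.

In a block with centre $p$, take a relatively open neighbourhood $V_0$ of $p$ on which $|c-c(p)|<\varepsilon_j$. Make its diameter less than its distance to the other blocks. We construct nonempty relatively open sets $V_i\subset V_{i-1}$, blocks $P_i\subset V_{i-1}$ and functions $h_i\in\mathcal H$, for $1\le i\le L_j$, such that
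$$|h_i-c|<2\varepsilon_j\ \text{ on }V_i,\qquad|h_i-c|>\gamma/2\ \text{ on }P_i,\qquad\operatorname{diam}V_i<\operatorname{dist}(V_i,P_i).$$
Given $V_{i-1}$, pick $p'\in G\cap V_{i-1}$ and use $(p',c(p'))\in\Gamma$ with a sufficiently small $\varepsilon$. Let $P_i$ be a small block near $u$, and let $V_i$ be a small neighbourhood of $v$.

The $P_i$ are the children. On all of them except $P_1$, the function $h_1$ is within $2\varepsilon_j$ of $c$. Since $1/L_j\to0$, the measure $\rho$ is admissible.

Let $x\in P_i$. The later children lie within distance $\operatorname{diam}V_{i-1}$ of $x$. The earlier children and the other parents lie farther away. For $m=m_j$, the following three events hold together with probability at least $1-3/j$:

- $P_i$ contains no sample point;
- $i\le L_j-m_j$;
- the last $m_j$ children of this parent contain at least $k_m$ sample points in total.

All $k_m$ nearest neighbours then lie in $V_i$. Hence $h_i\in\mathcal A$, while $|h_i(x)-f(x)|>\gamma/2$. ∎

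**Proof of Corollary 1.** The proof of Theorem 2(a) shows that separability implies the star condition. For the converse, let $0<\tau\le1$ and $s(F,\tau/5)<\infty$. We claim that there are a finite set $E\subset F$ and $\varepsilon>0$ such that hypotheses differing by at most $2\varepsilon$ on $E$ differ by at most $\tau$ on $F$.

Suppose not, and fix $\varepsilon>0$. Taking half-differences of hypotheses, we can successively choose $u_i\in F$ and $g_i\in\mathcal H$ with $g_i(u_i)>\tau/2$ and $|g_i(u_l)|\le\varepsilon$ for $l<i$. By boundedness and Ramsey's theorem, we may pass to a subsequence on which all the numbers $g_i(u_l)$ with $i<l$ lie in one interval of length $\varepsilon$. Then $(g_{2i}-g_{2i+1})/2\in\mathcal H$ exceeds $\tau/4-\varepsilon/2$ at $u_{2i}$, and has modulus at most $\varepsilon$ at every other $u_{2l}$. Letting $\varepsilon$ be small gives arbitrarily large $\tau/5$-stars, a contradiction.

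By the claim and boundedness, $\mathcal H$ has a finite $\tau$-net in the supremum norm on $F$. So $F$ is a finite union of sets of $d_{\mathcal H}$-diameter at most $3\tau$. Hence the star condition implies separability.

If the conditions fail, take $\rho_X$ from the proof of Theorem 1(b) and let $y\equiv0$. Work on the event that $x,x_1,\dots,x_{m_j}$ lie in distinct blocks of stage $j$. In the parent block of $x$, choose a child $P_{i'}$ containing none of these points. For each occupied child $P_i$, put $g_i=(h_i-h_{i'})/2$.

By (5.1) and (5.2), the matrix $A$ of values of the $g_i$ at the points in this parent has diagonal entries of modulus at least $\gamma/4$. Its off-diagonal absolute row and column sums are at most $\gamma/8$. Thus $\|Aa\|_1\ge\gamma\|a\|_1/8$ for every vector $a$. Consequently some $\sum a_ig_i$ with $\|a\|_1\le1$ equals $\gamma/8$ at $x$ and vanishes at all sample points of nonzero weight. This function belongs to $\mathcal H$ and is an exact minimizer. ∎

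## 6. Misleading every minimizer

Let $\mathcal H$ and $\Phi$ be as in Theorem 4, with the hypotheses defined on all of $\mathbb R^n$. Let $\nu^\varepsilon$ be the probability measure on $\mathbb R^n\times\{0,1\}$ that puts mass $1/(1+\varepsilon)$ uniformly on the unit sphere with label $0$. The remaining mass is uniform on the sphere of radius $2$ with label $1$. For a probability measure $\nu$ on $\{|u|\le3\}\times\{0,1\}$, write
$$\mathcal E_{\nu,x}(h)=\int\Phi(x,u)(h(u)-y)^2\,d\nu\Big/\int\Phi(x,u)\,d\nu .$$
The next lemma shows that a very small outer mass makes the fit sacrifice a cap of the inner sphere, and that this cap contains the query point.

**Lemma 7.** *There is $\kappa=\kappa(n)>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are $\eta>0$ and a weak neighbourhood $U$ of $\nu^\varepsilon$ such that*
$$\nu\in U,\quad\big||x|-1\big|<\eta,\quad\mathcal E_{\nu,x}(h)<\inf_{\mathcal H}\mathcal E_{\nu,x}+\eta\quad\Longrightarrow\quad h(x)>\kappa .$$

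**Proof.** First let $\nu=\nu^\varepsilon$ and $x=e$ with $|e|=1$. Write $h(u)=g(\theta\cdot u)$, where $|\theta|=1$ and $g$ is a nondecreasing logistic function. Put $\zeta=\theta\cdot e$.

On the two spheres, $t=\theta\cdot u$ has densities $p_1(t)=c_n(1-t^2)_+^{(n-3)/2}$ and $p_2(t)=p_1(t/2)/2$. The conditional mean of $e\cdot u$ given $t$ is $\zeta t$. Hence $\mathcal E_{\nu^\varepsilon,e}(h)$ is a fixed positive multiple of
$$\mathcal L(g,\zeta)=\int(14+2\zeta t)g^2p_1\,dt+\varepsilon\int(11+2\zeta t)(1-g)^2p_2\,dt,$$
which is affine in $\zeta$. Put
$$q=(11+2t)p_2,\qquad\mathcal L_0=\varepsilon\int_{t<1}q\le11\varepsilon,\qquad\mathcal L^*=\inf_g\mathcal L(g,1).$$

*Step 1: $\mathcal L^*<\mathcal L_0$.* As $g$ tends to the indicator of $\{t>1-r\}$, the value $\mathcal L(g,1)$ tends to $\mathcal L_0-\varepsilon\int_{1-r}^1q+O(r^{(n-1)/2})$. This is less than $\mathcal L_0$ for small $r$, because $n\ge4$.

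*Step 2: if $\varepsilon$ is small, then $\mathcal L(g,-1)\ge\mathcal L_0$ for all $g$.* Since $\int_{t<1}tp_2<0$, we can fix $t_1\in(0,1)$ with $\int_{t<t_1}(11-2t)p_2>\int_{t<1}q$. If $\mathcal L(g,-1)<\mathcal L_0$, then $g(t_1)^2\int_{t_1}^1p_1\le\varepsilon$. For small $\varepsilon$ this gives the contradiction
$$\mathcal L(g,-1)\ge\varepsilon(1-g(t_1))^2\int_{t<t_1}(11-2t)p_2>\mathcal L_0 .$$

*Step 3: fits that are small near $t=1$ gain almost nothing.* Let $q_+=\max q$, $q_-=\min_{[1/2,3/2]}q$ and $\kappa=q_-/(96q_+)$. Suppose that $t_0\in[1/2,1]$ and $g(t_0)\le\kappa$. Write $g(t)=(1+e^{-b-v(t-t_0)})^{-1}$ with $v\ge0$, and put $\ell=\min(1/2,1/v)$. Then $g(t)\le2\kappa e^{v(t-t_0)}$, and in particular $g\le1/2$ on $[t_0,t_0+\ell]$. Therefore
$$\int_{t<t_0}2gq\le24\kappa q_+\ell=\frac{q_-\ell}4\le\int_{t>t_0}(1-g)^2q .$$
It follows that $\mathcal L(g,1)\ge\varepsilon\int_{t<t_0}q\ge\mathcal L_0-\varepsilon q_+(1-t_0)$.

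Put $\mu=\mathcal L_0-\mathcal L^*$ and $\delta=\min(1/2,\mu/(2\varepsilon q_+))$. By Steps 1 and 2, the infimum of $\mathcal L$ is $\mathcal L^*$, and $\zeta\le1-\delta/2$ implies $\mathcal L\ge\mathcal L^*+\mu\delta/4$. By Steps 2 and 3, $g(1-\delta)\le\kappa$ implies $\mathcal L\ge\mathcal L^*+\mu/2$. Thus every $h$ with $\mathcal L<\mathcal L^*+\mu\delta/4$ exceeds $\kappa$ at all points within distance $\delta/2$ of $e$.

It remains to allow perturbations. If finite measures converge weakly to a measure that vanishes on hyperplanes, then they converge uniformly over half-spaces [11]. For each label $y$, the function $(h-y)^2$ takes values in $[0,1]$, and its superlevel sets are half-spaces, empty, or the whole space. Hence $\mathcal E_{\nu,x}\to\mathcal E_{\nu^\varepsilon,e}$ uniformly on $\mathcal H$ as $\nu\to\nu^\varepsilon$ and $x\to e$. Compactness of the unit sphere now gives $U$ and $\eta$. ∎

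**Proof of Theorem 4.** We construct independent, finitely valued pairs $(v_j,b_j)$ with $b_j\in\{0,1\}$ and $|v_j|=1+b_j$, called *digits*. The measure $\rho$ will be the law of
$$\Big(\sum_{j\ge1}r_jv_j,\ \sup_jb_j\Big),\qquad r_j=\sigma_{m_j}.$$

Set $m_0=r_0=\beta_0=1$. At stage $j$, choose $\varepsilon_j\le2^{-j}/(10m_{j-1})$ small enough for Lemma 7, and obtain $\eta^{(j)}$ and an open neighbourhood $U_j$. Let the law $\nu_j\in U_j$ of the $j$th digit be a finitely supported approximation of $\nu^{\varepsilon_j}$, with the same mass on each sphere. Choose $0<\beta_j<\min(1,\eta^{(j)})$ so that $U_j$ contains all measures within Prokhorov distance $2\beta_j$ of $\nu_j$.

Now take $m_j>m_{j-1}$ so large that:

1. $r_j\le\beta_{j-1}r_{j-1}/4$.
2. The sums $\sum_{l<j}r_lv_l$ belonging to different strings of $j-1$ digits are more than $10r_j$ apart.
3. With probability at least $0.9$, every such string occurs in a sample of size $m_j$, and the empirical law of the $j$th digit among its occurrences is within distance $\beta_j$ of $\nu_j$.

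Condition 2 can be met because, by induction, these sums are distinct. Condition 3 follows from the law of large numbers. Put $\eta_{m_j}=\eta^{(j)}$, and choose the other tolerances arbitrarily.

Condition 1 gives $\sum_{l>j}2r_l\le\beta_jr_j$. So $\rho_X$ is supported in $X$, and points whose first $j-1$ digits differ are more than $4r_j$ apart. In particular, the input determines all the digits, so $y=f_\rho(x)\in\{0,1\}$ and $\rho$ is admissible.

Let $m=m_j$. With probability at least $0.7$, the event in condition 3 holds, $f_\rho(x)=0$, and no sample point has $b_l=1$ for any $l>j$. Only sample points sharing the first $j-1$ digits of $x$ receive weight. Translate them by their common partial sum and divide by $r_j$. This change of variables preserves $\mathcal H$.

The resulting empirical measure is within distance $2\beta_j$ of $\nu_j$, so it lies in $U_j$. The rescaled query is within $\beta_j$ of the unit sphere. By Lemma 7, every $h\in\mathcal A$ has $h(x)>\kappa$. ∎

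## 7. Examples and discussion

**Example 1 (linear spaces).** Let $\mathcal H$ be a linear space of dimension $d$, and consider a $\gamma$-star of size $L$. The matrix with entries $(h_i(u_l)-c)/(h_i(u_i)-c)$ has trace $L$, squared Frobenius norm less than $2L$, and rank at most $d+1$. Hence $L<2(d+1)$. Theorem 1(a) therefore gives consistency for the spaces of [15], with compactly supported weights, without a norming condition or any assumption on $\rho_X$.

Conversely, a linear space whose restriction to $F$ is infinite dimensional has $s(F,\gamma)=\infty$, by interpolation. So a linear space satisfies the star condition exactly when $X$ is a countable union of sets on which it is finite dimensional.

**Example 2 (monotone functions).** For continuous monotone functions on an interval, a star cannot have a point lying between two others. Thus $s(X,\gamma)\le2$. On the other hand, $d_{\mathcal H}(u,v)=1$ for $u\ne v$. This space is therefore consistent with scaled weights and inconsistent, in the sense of Theorem 2(b), with nearest neighbour weights. The same holds for affine functions on an interval.

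**Example 3 (norm balls).** Let $\mathcal H$ be the unit ball of a Banach space that embeds continuously in $C(X)$ and has separable dual. The point evaluations form a separable subset of the dual, so both conditions hold. This covers every reproducing kernel Hilbert space contained in $C(X)$, whether or not the embedding is compact.

In contrast, consider the continuous functions on $[0,1]$ with supremum norm and total variation at most one. They form a uniform Glivenko–Cantelli class. Yet $d_{\mathcal H}(u,v)\ge\chi(0,1)$ for $u\ne v$, so both conditions fail.

**Example 4 (neural networks).** Let $\psi$ be continuous and nonconstant, with a finite limit $c$ at $-\infty$. The logistic and ReLU functions are examples. Suppose that $X$ contains a circle and that $\mathcal H$ contains every function $\psi(a\cdot u+b)$.

Choose $t_0$ with $\psi(t_0)\ne c$. For a point $u_i$ of the circle, let $\ell_i$ be an affine function that vanishes at $u_i$ and is positive on the rest of the circle. The functions $\psi(t_0-T\ell_i)$ with $T$ large show that, for one fixed $\gamma$, every finite subset of the circle is a $\gamma$-star. So the star condition fails for every such network class.

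The negative parts of Theorems 1–3 allow the least favourable approximate minimizer. A particular selection rule may still be consistent for a space that violates our conditions, although Theorem 4 shows that this can fail for a single neuron. We have not characterized the spaces for which some rule succeeds. Weights of unbounded support and the best exponents in Theorem 3 also remain to be studied.
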